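# Confidence or Ranking: One of Them Is Rate-Optimal for Detecting Shifted Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

A logit vector splits into its *sorted values*, which are all that confidence scores read, and its *class ranking*. Recent out-of-distribution (OOD) detectors exploit the ranking, and their success has been explained within one stylised feature model. We prove a general explanation. Suppose inlier and outlier logits differ by a shift of the mean. Suppose their common noise is an isotropic Gaussian plus an independent, possibly correlated, vector with Gaussian concentration. Then *either a confidence score or a ranking score*, tuned to the shift, attains a constant fraction of the error exponent of the optimal detector on the full logits. The constant depends only on the conditioning of the noise, and not on the number of classes or on the two means. In particular, the ranking alone is rate-optimal whenever outliers imitate the average sorted logits of inliers. For bounded mean logits, we also give a pair of scores that needs no knowledge of the outliers. Examples show that the main theorem fails for unequal noise laws, and for rankings truncated to a few top and bottom classes.

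## 1. Introduction

A classifier deployed in the open world will meet inputs unlike its training data. *Out-of-distribution (OOD) detection* seeks to separate these from in-distribution (ID) inputs. The standard detectors threshold a confidence score, such as the maximum softmax probability [11], the maximum logit, the energy [15] or LogitGap [14]. None of these changes when the classes are permuted, so each discards the ranking of the classes.

ExCeL [13] and RankOOD [4] found that the discarded ranking is useful in practice. Denipitiyage et al. [5] asked why, and gave a first answer. In their Gaussian feature model, the expected non-target logits of outliers are a negative multiple of those of inliers. To first order, self-distillation also improves the separation given by a gap between two non-target logits.

That answer leaves two questions open. First, a logit gap is a real number, so it is unclear how much of its signal survives in the ranking. Second, the analysis concerns one kind of outlier. Other outliers might evade confidence and ranking alike, and be visible only in how the two interact.

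We resolve both questions, up to a constant, for shifts of the mean. Our contributions are as follows.

(i) Under a common, well-conditioned noise law with a Gaussian component, either confidence or ranking attains a constant fraction of the optimal error exponent (§3). The result is non-asymptotic, and holds for any number of classes and any pair of means.

(ii) We deduce an error guarantee in the model of [5], with no first-order approximation (§4.1). For bounded mean logits, we give an outlier-agnostic detector with the optimal order of detection radius (§4.2).

(iii) We show by example where the theorem stops (§4.3).

Thus the usefulness of the ranking does not depend on any particular mechanism that generates the shift.

## 2. Background and related work

### 2.1. Confidence and ranking scores

Let $x\in\mathbb R^L$ be the logits of an input, where $L\ge2$. Write $S(x)$ for $x$ sorted in decreasing order, and $R_i(x)$ for the rank of class $i$, so that $x_i=S_{R_i}$. Ties are broken arbitrarily. Sorting is 1-Lipschitz in both the Euclidean norm $\|\cdot\|$ and the norm $\|\cdot\|_\infty$.

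A *confidence score* is any function of $S$, and a *ranking score* is any function of $R$. In this paper, large scores indicate outliers.

### 2.2. Measuring detection performance

For a statistic with ID law $P$ and OOD law $Q$, define its *exponent* to be the Bhattacharyya distance
$$B=-\log\int\sqrt{dP\,dQ}.$$
Among tests based on this statistic, the smallest sum of the two error probabilities lies between $\frac12e^{-2B}$ and $e^{-B}$. We write $B_{\rm logit}$, $B_{\rm conf}$ and $B_{\rm rank}$ for the exponents of $x$, $S$ and $R$. The last two never exceed the first.

If a score $T$ is a function of the statistic, then Cauchy–Schwarz gives, for $\lambda>0$,
$$2B\ \ge\ -\log\mathbb E_{\rm id}e^{\lambda T}-\log\mathbb E_{\rm ood}e^{-\lambda T}.\tag{1}$$
Call $T$ *$\nu$-sub-Gaussian* if $\log\mathbb Ee^{\lambda(T-\mathbb ET)}\le\nu\lambda^2/2$ for all real $\lambda$. If this holds under both laws, and the *gap* $\Delta=\mathbb E_{\rm ood}T-\mathbb E_{\rm id}T$ is positive, then (1) yields
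$$B\ \ge\ \Delta^2/(8\nu).\tag{2}$$
Whenever (1) or (2) shows that $B\ge\beta$, Markov's inequality shows that a threshold on $T$ has both errors at most $e^{-\beta}$.

## 3. The ranking finds the shifts that confidence misses

### 3.1. A shift model for ID and OOD logits

As in [5], we compare one ID class with one population of outliers. We place assumptions directly on the logits.

**Assumption 1 (Noise).** The noise is $\xi=Z+\zeta$, where $Z\sim\mathcal N(0,I_L)$ and $\zeta$ is centred and independent of $Z$. For some $\kappa\ge1$, every 1-Lipschitz function of $\zeta$ is $(\kappa-1)$-sub-Gaussian.

**Assumption 2 (Shift).** ID logits are distributed as $\theta+\xi$, and OOD logits as $\theta+u+\xi$, where $\theta,u\in\mathbb R^L$ are arbitrary.

After rescaling, Assumption 1 covers every Gaussian law whose covariance has condition number at most $\kappa$. It also allows dependent, non-Gaussian noise.

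By Gaussian concentration and conditioning on $\zeta$, every 1-Lipschitz function of $\xi$ is $\kappa$-sub-Gaussian. Adding $\zeta$ cannot increase the exponent, so
$$B_{\rm logit}\le\|u\|^2/8.\tag{3}$$

Define the *confidence profile* $m(a)=\mathbb E\,S(a+\xi)$. It is 1-Lipschitz in $a$ in both norms. We write $m=m(\theta)$ and $m'=m(\theta+u)$ for the ID and OOD profiles.

### 3.2. On the optimality of confidence or ranking

**Theorem 1.** For every $\kappa\ge1$ there are constants $c,c_*>0$, depending only on $\kappa$, such that the following hold under Assumptions 1–2, for all $L$, $\theta$ and $u$.

(a) $B_{\rm conf}\ge\|m'-m\|^2/(8\kappa)$.

(b) If $\|m'-m\|\le c\|u\|$, then $B_{\rm rank}\ge c\|u\|^2$.

(c) Consequently,
$$\boxed{\ \max\{B_{\rm conf},B_{\rm rank}\}\ \ge\ c_*\,B_{\rm logit}.\ }$$

The substance lies in part (b): **if outliers imitate the confidence profile of inliers, the ranking alone has the optimal exponent up to a constant.** This covers weak and strong shifts, whether they affect one class or all of them.

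Each bound is attained by a linear function of features built from the ID law. Only the linear coefficients depend on $u$. In part (a) the score is a weighted sum of sorted logits, as are the maximum logit and LogitGap.

### 3.3. How the ranking recovers the shift

A natural first attempt is to replace each logit $x_i$ by $m_{R_i}$, the typical value at its rank. This is quantile normalisation [1], which has also been applied to activations for OOD detection [8]. Its mean squared error is $\sum_k\mathrm{Var}(S_k)$. That sum can be of order $L$, while the theorem must handle $\|u\|$ of order one or smaller.

We therefore treat small and large coordinates of $u$ separately.

**Lemma 2 (Small coordinates).** Under Assumption 1, for each $H>0$ there is $C=C(\kappa,H)\ge1$ with the following property. For every $\theta$ there is a function $\Psi$ of the ranking, with values in $\mathbb R^L$ and not depending on $u$, such that:

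(a) for all $a,v$, the score $\langle v,\Psi(a+\xi)\rangle$ is $C\|v\|^2$-sub-Gaussian, and $a\mapsto\mathbb E\Psi(a+\xi)$ is $C$-Lipschitz;

(b) whenever $\|u\|_\infty\le H$,
$$\langle u,\ \mathbb E\Psi(\theta+u+\xi)-\mathbb E\Psi(\theta+\xi)\rangle\ \ge\ \tfrac1{16}\|u\|^2-\|u\|\,\|m(\theta+u)-m\|.$$

**Lemma 3 (Large coordinates).** Under Assumption 1, there is $A=A(\kappa)>0$ with the following property. For every $a\in\mathbb R^L$ and every set $J$ of classes, there is a 4-Lipschitz function $G$ with $\mathbb EG(\xi)\le A\sqrt{|J|}$ and
$$\Big(\sum_{i\in J}\big(m(a)_{R_i(a+\xi)}-a_i\big)^2\Big)^{1/2}\le G(\xi).$$

The idea behind Lemma 2 is as follows. If classes with nearby means shift by different amounts, pairwise comparisons notice. So suppose they shift together, and consider the ranks they typically occupy.

- If mostly these classes occupy those ranks, the sorted values move with them, and the profile changes.
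- Otherwise, those ranks are often occupied by distant classes with unusually large noise. Each distant class visits rarely, so together they form a nearly stationary background. The shift then shows up as a change of rank.

We must also show that these discontinuous and dependent rank comparisons concentrate at a scale free of $L$. This is Lemma 7 in Appendix B.

**Relation to existing work.** Classical theory shows that rank tests can be asymptotically efficient against an i.i.d. null, both for local alternatives [3] and, in the two-sample problem, in Bahadur's sense [9]. Theorem 1 gives up exact efficiency, but allows any $L$, arbitrary unequal means under both hypotheses, and dependent coordinates. In this generality neither the ranks nor the sorted values suffice alone.

Han and Niles-Weed [10] study randomly permuted independent observations, which carry the same information as $S$. Goswami [7] determines the Fisher information of a Plackett–Luce ranking within a factor $L-1$. Each of these treats one of our two statistics. De la Jara et al. [6] show that the level and the sharpness of the logits are complementary, and both are confidence scores in our sense. We know of no earlier dimension-free comparison of the kind in Theorem 1(c).

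## 4. Consequences and limits

### 4.1. On the dark-knowledge model

Consider the model of [5, §5] under its Assumptions 1–5. The class means $\mu^{(i)}$ have equal norms, and $\langle\mu^{(i)},\mu^{(j)}\rangle=s_{ij}^2$ for $i\ne j$. Let
$$r=\max_i\ \sum_{j\ne i}s_{ij}^2\big/\|\mu^{(i)}\|^2,$$
the largest share of a squared norm carried by features common to two classes.

**Corollary 4.** Suppose $r<1$. Take the square-loss classifier of [5], any ID class, and the outliers of any latent class. Then Theorem 1 applies to its rescaled logits, with $\kappa=(1+r)/(1-r)$.

The constant is thus independent of the number of classes, the noise level, the regularisation and the outlier strength.

The self-distilled logits in [5] are a linear function of the teacher's logits. Hence no detector on that student has an exponent above $c_*^{-1}\max\{B_{\rm conf},B_{\rm rank}\}$, where both terms are computed for the *teacher*.

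### 4.2. On unknown outliers

Theorem 1 extends to a list of $N$ candidate shifts by a union bound. Suppose each has $\|u\|^2\ge C(\kappa)\log(N/\varepsilon)$, and reject when any of the $N$ tests rejects. Both errors are then at most $\varepsilon$, against any mixture of the candidates.

When the mean logits are bounded, an elementary argument removes the list altogether. Suppose $\|\theta\|_\infty\le\Theta$, and define
$$g_{\rm rank}(x)=\sum_i(m_{R_i}-\theta_i)^2,\qquad g_{\rm conf}(x)=\|S\|^2-\|m\|^2+2\Theta\|S-m\|_1.$$
The first score measures the deviation from a canonical class ranking, in the spirit of [4].

**Proposition 5.** Let the ID logits be $\theta+\xi$, under Assumption 1, with $\|\theta\|_\infty\le\Theta$. Reject when either score exceeds its ID quantile of level $1-\varepsilon/2$. The false alarm rate is at most $\varepsilon$, and for some $C=C(\kappa,\Theta,\varepsilon)$:

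(a) every $x$ with $\|x-\theta\|^2>\mathbb E\|\xi\|^2+C\sqrt L$ is rejected;

(b) every shift with $\|u\|^2\ge C\sqrt L$ is rejected with probability at least $1-\varepsilon$.

Part (a) assumes nothing about the outliers. For isotropic Gaussian noise, the order $\sqrt L$ in (b) is optimal even given the full logits [12].

### 4.3. On the role of the assumptions

**Proposition 6.**

(a) With isotropic Gaussian noise, each of $B_{\rm conf}$ and $B_{\rm rank}$ can vanish while $B_{\rm logit}$ is arbitrarily large.

(b) Any valid constant in Theorem 1(c) has $c_*(1)\le1/2$, and $c_*(\kappa)\to0$ as $\kappa\to\infty$.

(c) If the ID and OOD noise laws may differ, both satisfying Assumption 1, one can have $B_{\rm conf}=B_{\rm rank}=0<B_{\rm logit}$.

(d) Theorem 1(c) fails if the ranking is replaced by the ordered lists of its top and bottom $k=o(L)$ classes.

## 5. Conclusion and future work

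For mean shifts under Assumption 1, the sorted logits or the class ranking always retains a constant share of the detection exponent. This explains in general terms why ranking-based detectors can succeed when confidence fails.

Our constant is small, and we have not optimised it. It would be of interest to find the sharp constant for isotropic noise, and the right dependence on $\kappa$ for Gaussian noise. We also do not know whether some pair of scores achieves Proposition 5(b) without a bound on $\theta$.

## References

[1] B. Bolstad, R. Irizarry, M. Åstrand, T. Speed. A comparison of normalization methods for high density oligonucleotide array data based on variance and bias. *Bioinformatics*, 2003.

[2] L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[3] H. Chernoff, I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 1958.

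[4] D. Denipitiyage, N. Karunanayake, S. Seneviratne, S. Chawla. RankOOD: Class ranking-based out-of-distribution detection. arXiv:2511.19996.

[5] D. Denipitiyage, A. K. Menon, N. Ranaweera, S. Zhong, S. Seneviratne, S. Chawla. Mining the shadows: Distilling dark ranking knowledge for OOD detection. arXiv:2611.40337.

[6] I. M. De la Jara, C. Rodriguez-Opazo, S. Gould, D. Ranasinghe. Level, sharpness, and corpus: Why zero-shot OOD detector rankings do not transfer. arXiv:2607.26582.

[7] A. Goswami. Beyond group size: The spectral geometry of Plackett–Luce supervision. arXiv:2611.38105.

[8] G. Guglielmo, M. Masana. Ranked activation shift for post-hoc out-of-distribution detection. arXiv:2604.08572.

[9] J. Hájek. Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.*, 1974.

[10] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

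[11] D. Hendrycks, K. Gimpel. A baseline for detecting misclassified and out-of-distribution examples in neural networks. *ICLR*, 2017.

[12] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] N. Karunanayake, S. Seneviratne, S. Chawla. ExCeL: Combined extreme and collective logit information for enhancing out-of-distribution detection. arXiv:2311.14754.

[14] J. Liang, R. Hou, M. Hu, H. Chang, S. Shan, X. Chen. Revisiting logit distributions for reliable out-of-distribution detection. *NeurIPS*, 2025.

[15] W. Liu, X. Wang, J. Owens, Y. Li. Energy-based out-of-distribution detection. *NeurIPS*, 2020.

[16] A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

---

# Supplementary Material

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density. We call a non-negative matrix *substochastic* if all its row and column sums are at most 1.

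We use the Schur test: the squared operator norm of a non-negative matrix is at most its largest row sum times its largest column sum. Ties have probability zero under Assumption 1.

## A. Proofs of main results

### Proof of Theorem 1

We may assume $u\ne0$. Let $d=\|m'-m\|$.

*(a)* The score $\langle m'-m,S\rangle$ is $d$-Lipschitz, and so is $\kappa d^2$-sub-Gaussian under both laws. Its gap is $d^2$. Apply (2).

*(b)* Take $A$ from Lemma 3, set $H=8A$, and take $C$ and $\Psi$ from Lemma 2. Put $\alpha=1/(64(C+2))$, and suppose $d\le\alpha\|u\|/4$.

Let $J=\{i:|u_i|>H\}$. Write $u=v+b$, where $b$ is supported on $J$ and $v$ on its complement.

*Case 1: $\|b\|\le\alpha\|u\|$.* Here $\|v\|\ge\|u\|/2$, and
$$\|m(\theta+v)-m\|\le d+\|b\|\le2\alpha\|u\|.$$
Apply Lemma 2(b) to $v$, and then Lemma 2(a) to move the mean from $\theta+v$ to $\theta+u$. The gap of $\langle v,\Psi\rangle$ is at least
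$$\tfrac1{16}\|v\|^2-(C+2)\alpha\|u\|\|v\|\ \ge\ \tfrac1{64}\|u\|\|v\|.$$
By (2), $B_{\rm rank}\ge\|u\|^2/(2^{15}C)$.

*Case 2: $\|b\|>\alpha\|u\|$.* Here $d\le\|b\|/4$. Use the ranking score
$$T=\sum_{i\in J}u_i(m_{R_i}-\theta_i).$$
Let $G$ and $G'$ be given by Lemma 3 for $a=\theta$ and $a=\theta+u$. Both are $16\kappa$-sub-Gaussian. Since $\sqrt{|J|}\le\|b\|/H$, both have mean at most $\|b\|/8$.

For ID logits, $T\le\|b\|G$. For OOD logits, write
$$m_{R_i}-\theta_i=u_i+(m'_{R_i}-\theta_i-u_i)+(m-m')_{R_i}.$$
The ranks are distinct, so $T\ge\|b\|^2-\|b\|G'-\|b\|d\ge\frac34\|b\|^2-\|b\|G'$. Hence (1) gives
$$2B_{\rm rank}\ge(\lambda/2-16\kappa\lambda^2)\|b\|^2.$$
Taking $\lambda=1/(64\kappa)$ yields $B_{\rm rank}\ge\|b\|^2/(512\kappa)\ge\alpha^2\|u\|^2/(512\kappa)$.

Thus (b) holds with $c=\min\{\alpha/4,\ 2^{-15}/C,\ \alpha^2/(512\kappa)\}$.

*(c)* Combine (a), (b) and (3), with $c_*=\min\{c^2/\kappa,\ 8c\}$. ∎

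### Proof of Lemma 2

Fix $u$ with $\|u\|_\infty\le H$. Let $Y=\theta+su+\xi$, where $s$ is uniform on $[0,1]$ and independent of $(Z,\zeta)$. All uses of Chebyshev's inequality below are conditional on $s$. We build $\Psi$ from the two types of comparison feature defined in Appendix B.

**Step 1: typical ranks.** We claim that for every class $j$ and every $t>2H$,
$$\mathbb P\big(|m_{R_j(Y)}-\theta_j|>t\big)\le\frac{8\kappa}{(t-2H)^2}.\tag{4}$$
Let $k$ be the smallest rank with $m_k<\theta_j-t$, if one exists. The event $m_{R_j(Y)}<\theta_j-t$ forces $R_j(Y)\ge k$, and hence $S_k(Y)-Y_j\ge0$. This variable has mean below $2H-t$ and variance at most $4\kappa$. Chebyshev's inequality bounds this tail, and the other tail is symmetric.

For ID logits, the same argument gives (4) with $H=0$. Put $K_0=4\sqrt\kappa$, and truncate the rank probability matrix of [13] as follows:
$$p_{ik}=\mathbb P_{\rm id}(R_i=k)\,\mathbf 1\{|m_k-\theta_i|\le K_0\}.$$
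Then $p$ is substochastic, and its row sums are at least $1/2$.

**Step 2: the effect on the profile.** Let $\Gamma_{ij}=\mathbb E\,p_{i,R_j(Y)}$. This matrix is also substochastic, with row sums at least $1/2$. Differentiating $S_k(Y)$ in $s$ gives
$$m'_k-m_k=\sum_ju_j\,\mathbb P(R_j(Y)=k).$$
Hence $\Gamma u=p(m'-m)$, and so
$$u^\top\Gamma u\le\|u\|\,\|m'-m\|.\tag{5}$$

**Step 3: the effect on the ranks.** Let $U$ be the type I feature with weights $w_{ik}=(p_{ik}+p_{i,k+1})/4$. By Lemma 7(b), the gap of $\langle u,U\rangle$ is
$$\Delta=\sum_{i,j}\Lambda_{ij}u_i(u_i-u_j),\qquad\Lambda_{ij}=\mathbb E\big[M_{ij}(Y)\,\varphi(Y_j-\theta_i-su_i-\zeta_i)\big].$$
The matrix $\Lambda$ is substochastic.

For $j\ne i$, the entry $M_{ij}$ equals $w_{i,R_j}$ if $Y_j>Y_i$, and $w_{i,R_j-1}$ otherwise. In both cases $M_{ij}\ge p_{i,R_j}/4$.

Let $K$ be a positive integer, chosen in Step 4. Call a pair $(i,j)$ *near* if $|\theta_i-\theta_j|\le K$, and *far* otherwise. For each $i$,
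$$\sum_{j\text{ far}}\Lambda_{ij}\ \ge\ \frac14\sum_kp_{ik}\,\mathbb E\Big[\mathbf 1\{\text{the class at rank }k\text{ is far from }i\}\ \varphi\big(S_k(Y)-\theta_i-su_i-\zeta_i\big)\Big].$$
When $p_{ik}>0$, the argument of $\varphi$ has mean at most $K_0+2H$ in modulus, and variance at most $4\kappa$. So its modulus exceeds $2K_0+2H$ with probability at most $1/4$.

Set $\eta=\varphi(2K_0+2H)/4$, which does not depend on $K$. We obtain $\sum_{j\text{ far}}\Lambda_{ij}\ge\eta\big(\sum_{j\text{ far}}\Gamma_{ij}-\frac14\big)$. Since the rows of $\Gamma$ sum to at least $1/2$,
$$\frac1\eta\sum_{j\text{ far}}\Lambda_{ij}+\sum_{j\text{ near}}\Gamma_{ij}\ \ge\ \frac14\qquad\text{for every }i.\tag{6}$$

**Step 4: far pairs.** Let $\Gamma^{\rm far}$ and $\Lambda^{\rm far}$ keep only the entries of far pairs. Take $K>K_0+8H$.

If $(i,j)$ is far and $p_{i,R_j}>0$, then $|m_{R_j}-\theta_j|>K-K_0$. So (4) bounds the column sums of $\Gamma^{\rm far}$, and the Schur test gives
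$$\|\Gamma^{\rm far}\|_{\rm op}\le\frac{\sqrt{8\kappa}}{K-K_0-2H}.$$

For a far pair, $|Y_j-\theta_i-su_i-\zeta_i|\ge K/4$ unless $|\xi_j|>K/4$ or $|\zeta_i|>K/4$. Therefore
$$\Lambda^{\rm far}_{ij}\le\mathbb E\Big[M_{ij}(Y)\big(\varphi(K/4)+\mathbf 1\{|\xi_j|>K/4\}+\mathbf 1\{|\zeta_i|>K/4\}\big)\Big].$$
The right side is a sum of three substochastic matrices. The second has column sums at most $16\kappa/K^2$, and the third has row sums at most $16\kappa/K^2$. Hence
$$\|\Lambda^{\rm far}\|_{\rm op}\le\varphi(K/4)+8\sqrt\kappa/K.$$
We may thus fix $K=K(\kappa,H)$ such that
$$\|\Gamma^{\rm far}\|_{\rm op}+\eta^{-1}\|\Lambda^{\rm far}\|_{\rm op}\le1/8.\tag{7}$$

**Step 5: near pairs.** Partition the classes into the non-empty cells $I_\ell=\{i:\lfloor\theta_i\rfloor=\ell\}$, of sizes $n_\ell$. For distinct classes $i\in I_\ell$ and $j\in I_{\ell'}$, put
$$W_{ij}=\frac{\mathbf 1\{|\ell-\ell'|\le K\}}{(4K+2)\max(n_\ell,n_{\ell'})},$$
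and put $W_{ii}=0$. Then $W$ is symmetric, with row sums at most $1/2$. Let $\mathcal E=\sum_{i,j}W_{ij}(u_i-u_j)^2$.

Let $\bar u_\ell$ be the mean of $u$ on $I_\ell$, and let $q_\ell=\sum_{i\in I_\ell}(u_i-\bar u_\ell)^2$. By Jensen's inequality,
$$(4K+2)\,\mathcal E\ \ge\ 2\sum_\ell q_\ell+\sum_{0<|\ell-\ell'|\le K}\min(n_\ell,n_{\ell'})(\bar u_\ell-\bar u_{\ell'})^2.$$

Now let $N$ be any substochastic matrix supported on near pairs. Its total mass on $I_\ell\times I_{\ell'}$ is at most $\min(n_\ell,n_{\ell'})$, and is zero if $|\ell-\ell'|>K$. Also,
$$(u_i-u_j)^2\le3\big[(u_i-\bar u_\ell)^2+(\bar u_\ell-\bar u_{\ell'})^2+(\bar u_{\ell'}-u_j)^2\big].$$
So $\sum N_{ij}(u_i-u_j)^2\le C_1\mathcal E$, where $C_1=12K+6$. By Cauchy–Schwarz,
$$\Big|\sum_{i,j}N_{ij}u_i(u_i-u_j)\Big|\le\|u\|\sqrt{C_1\mathcal E}.\tag{8}$$

Let $U'$ be the type II feature with weights $W$. Its matrix in Lemma 7(b) is
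$$\Lambda'_{ij}=W_{ij}\,\mathbb E\,\varphi\big(\theta_j-\theta_i+s(u_j-u_i)+\zeta_j-\zeta_i+Z_j\big).$$
Integrating out $Z_j$ replaces $\varphi$ by the even density of $\mathcal N(0,2)$. So $\Lambda'$ is symmetric.

When $W_{ij}>0$ we have $|\theta_i-\theta_j|\le K+1$. Chebyshev's inequality then gives $\Lambda'_{ij}\ge\eta'W_{ij}$, where $\eta'=\frac34\varphi(K+1+2H+K_0)$. The gap of $\langle u,U'\rangle$ is therefore
$$\Delta'=\tfrac12\sum_{i,j}\Lambda'_{ij}(u_i-u_j)^2\ \ge\ \eta'\mathcal E/2.\tag{9}$$

**Step 6: combining the terms.** Splitting into near and far pairs,
$$\begin{aligned}\frac\Delta\eta+u^\top\Gamma u={}&\sum_iu_i^2\Big(\frac1\eta\sum_{j\text{ far}}\Lambda_{ij}+\sum_{j\text{ near}}\Gamma_{ij}\Big)+u^\top\Big(\Gamma^{\rm far}-\frac{\Lambda^{\rm far}}\eta\Big)u\\&+\sum_{(i,j)\text{ near}}\Big(\frac{\Lambda_{ij}}\eta-\Gamma_{ij}\Big)u_i(u_i-u_j).\end{aligned}$$
By (6), (7), (8) and $\eta\le1$, this is at least
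$$\frac{\|u\|^2}8-\frac2\eta\|u\|\sqrt{C_1\mathcal E}\ \ge\ \frac{\|u\|^2}{16}-\frac{16C_1}{\eta^2}\,\mathcal E.$$
Define
$$\Psi=\frac1\eta\,U+\frac{32C_1}{\eta^2\eta'}\,U'.$$
Part (b) now follows from (5) and (9). The weights $p$ and $W$ do not involve $u$, and the two coefficients depend only on $\kappa$ and $H$. So part (a) follows from Lemma 7(a). ∎

### Proof of Lemma 3

Write $\mu=m(a)$ and $e=S(a+\xi)-\mu$. For an injection $\rho$ from $J$ to the ranks, write $e_\rho=(e_{\rho(i)})_{i\in J}$, and similarly $\mu_\rho$. Define
$$F=\max_\rho\big(\|e_\rho\|-\tfrac12\|\mu_\rho-a_J\|\big),\qquad G=2\|\xi_J\|+2F.$$
Then $F$ is 1-Lipschitz in $\xi$, and $G$ is 4-Lipschitz.

For the injection $\rho(i)=R_i$ we have $\mu_\rho-a_J=\xi_J-e_\rho$. Hence
$$\|\mu_\rho-a_J\|\le\|\xi_J\|+F+\tfrac12\|\mu_\rho-a_J\|,$$
which rearranges to the claimed bound by $G$.

It remains to bound $\mathbb EG$. We have $\mathbb E\|\xi_J\|\le\sqrt{\kappa|J|}$. Let
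$$D_i=\max_k\big(|e_k|-\tfrac12|\mu_k-a_i|\big)_+.$$
By the triangle inequality, $F\le\|D_J\|$. So it suffices to bound $\mathbb ED_i^2$ in terms of $\kappa$ alone.

For each integer $\ell$, the ranks with $\mu_k-a_i\in[\ell,\ell+1)$ form an interval, possibly empty. Let $E_\ell$ be the set of its at most two endpoints. Since $S$ is sorted, every $k$ in this interval has $|e_k|\le1+\max_{k'\in E_\ell}|e_{k'}|$. It also has $|\mu_k-a_i|\ge|\ell|-1$. Thus
$$D_i^2\le\sum_{\ell\in\mathbb Z}\ \sum_{k\in E_\ell}\big(|e_k|+\tfrac32-\tfrac12|\ell|\big)_+^2.$$
The sets $E_\ell$ are deterministic, and each $e_k$ is centred and $\kappa$-sub-Gaussian. So the expected terms have Gaussian decay in $\ell$, and their sum is bounded by a function of $\kappa$. ∎

### Proof of Corollary 4

Let $\mathbf K$ be the Gram matrix of the class means divided by $\tau$, where $\tau$ is the feature noise variance plus the regularisation strength. By [5, Appendix A], the ID and OOD logits are Gaussian, with a common covariance proportional to $\mathbf K(LI+\mathbf K)^{-2}$.

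By Gershgorin's theorem, the eigenvalues of $\mathbf K$ lie in $[(1-r)\mathbf K_{11},(1+r)\mathbf K_{11}]$. The logarithm of $t/(L+t)^2$ is a 1-Lipschitz function of $\log t$. So the covariance has condition number at most $(1+r)/(1-r)$. ∎

### Proof of Proposition 5

The false alarm rate follows from a union bound. Below, $O(\cdot)$ hides constants depending on $\kappa$ and $\Theta$.

Expanding the squares gives, for every $x$,
$$g_{\rm conf}+g_{\rm rank}-\|x-\theta\|^2=2\Theta\|S-m\|_1+2\sum_i\theta_i(S-m)_{R_i}\ \in\ \big[0,\ 4\Theta\|S-m\|_1\big].\tag{10}$$

If $Q$ is a 1-Lipschitz function of $\xi$ or of $\zeta$, then expanding around $\mathbb EQ$ gives
$$\mathrm{Var}(Q^2)=O(\mathbb EQ^2+1).\tag{11}$$
Let $X=\theta+\xi$. By (11), both $\|X\|^2$ and $\|\xi\|^2$ have variance $O(L)$.

We next show that $\mathbb E\|S(X)-m\|_1=O(\sqrt L)$. Let $N(t)=\#\{i:X_i>t\}$, and let primes denote an independent copy. Then
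$$\mathbb E\|S(X)-m\|_1\le\mathbb E\|S(X)-S(X')\|_1=\int\mathbb E|N(t)-N'(t)|\,dt.$$
Given $\zeta$, the count $N(t)$ is a sum of independent indicators, with mean $Q^2=\sum_i\Phi(\theta_i+\zeta_i-t)$. Since $\sqrt\Phi$ is 1-Lipschitz, so is $Q$. Hence (11) gives $\mathrm{Var}\,N(t)=O(\mathbb EN(t)+1)$.

The integrand is also at most $2\mathbb EN(t)$, so it is $O(\sqrt{\mathbb EN(t)})$. For $t\ge0$ we have $\mathbb EN(t)\le Le^{-(t-\Theta)_+^2/2\kappa}$. For $t<0$ we argue symmetrically with $L-N(t)$. The integral is therefore $O(\sqrt L)$.

These bounds and (10) show that each score has ID mean absolute deviation $O(\sqrt L)$. They also show that the two ID means sum to at most $\mathbb E\|\xi\|^2+O(\sqrt L)$. By Markov's inequality, the two thresholds sum to at most $\mathbb E\|\xi\|^2+O(\sqrt L/\varepsilon)$. Part (a) now follows from (10).

For (b), write $\|u+\xi\|^2=\|u\|^2+2\langle u,\xi\rangle+\|\xi\|^2$. Apply Chebyshev's inequality to the last two terms, use (a), and enlarge $C$. ∎

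### Proof of Proposition 6

*(a)* Take $\xi=Z$. If $\theta+u$ is a permutation of $\theta$, then $B_{\rm conf}=0$. If all coordinates of $u$ are equal, then $B_{\rm rank}=0$. In both cases $B_{\rm logit}=\|u\|^2/8$.

In (b) and (c) we take $L=2$, and obtain the OOD law by swapping the two classes. Thus $B_{\rm conf}=0$.

*(b)* Let the ID logits be $(t,-t)+Z$. Then $B_{\rm logit}=t^2$, while
$$B_{\rm rank}=-\tfrac12\log\big(4\,\Phi(\sqrt2t)\,\Phi(-\sqrt2t)\big)\sim t^2/2\qquad(t\to\infty).$$
Now add $\zeta=\pm(2t,-2t)$, with a fair random sign. Assumptions 1–2 hold with some $\kappa(t)$. As $t\to\infty$, the ranking tends to a fair coin under both laws, while the logit laws become asymptotically singular. So $B_{\rm rank}/B_{\rm logit}\to0$.

*(c)* Let the ID logits be $(V,-V)+Z$, with $V$ independent of $Z$. Here $V=t>0$ with probability $1/3$, and $V=-t'$ otherwise. Choose $t'$ so that $\mathbb E\Phi(\sqrt2V)=1/2$, which gives $B_{\rm rank}=0$.

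As $t\to\infty$, the value $t'$ stays bounded. So $\mathbb EV>0$ for large $t$, and the two logit laws have different means. Since $V$ is bounded, both noise laws satisfy Assumption 1.

*(d)* Let $L$ be even and $\xi=Z$. Fix $\delta>0$, take $\theta_i=\pm\delta/\sqrt L$ with half of each sign, and take $u=-2\theta$. Then $B_{\rm conf}=0$ and $B_{\rm logit}=\delta^2/2$.

For fixed $t$, the censored vector $(x_i\mathbf 1\{|x_i|>t\})_i$ determines the two lists with probability tending to one, under both laws. For each of its coordinates, $\int\sqrt{dP\,dQ}$ equals
$$1-e^{-\delta^2/2L}\int_{|z|>t}\big(\cosh(\delta z/\sqrt L)-1\big)\varphi(z)\,dz.$$
So its exponent tends to $\frac12\delta^2\int_{|z|>t}z^2\varphi(z)\,dz$. Since $t$ is arbitrary, the exponent of the two lists tends to zero. ∎

## B. Additional helper results

Let $(w_{ik})$ be non-negative weights whose row and column sums are at most $1/2$. A *comparison feature* is the vector $U(x)$ with entries
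$$U_i(x)=\sum_kw_{ik}\,\mathbf 1\{x_i>t_{ik}(x)\},$$
where the thresholds are all of one of the following two types.

- **Type I:** $t_{ik}(x)$ is the $k$-th largest of $(x_j)_{j\ne i}$, for $1\le k\le L-1$. The indicator is then $\mathbf 1\{R_i\le k\}$.
- **Type II:** $t_{ik}(x)=x_k$, for $k\ne i$.

In both cases $U$ is a function of the ranking, and $t_{ik}$ is Lipschitz and does not depend on $x_i$. For $x$ without ties, let
$$M_{ij}(x)=\sum_kw_{ik}\,\mathbf 1\{t_{ik}(x)=x_j\}.$$
This matrix has zero diagonal and is substochastic. For type I, the bound on the column sums holds because $t_{ik}(x)=x_j$ forces $k\in\{R_j-1,R_j\}$.

**Lemma 7.** Let $U$ be a comparison feature, and let Assumption 1 hold.

(a) For all $a,v$, the score $\langle v,U(a+\xi)\rangle$ is $16\kappa\|v\|^2$-sub-Gaussian. The map $a\mapsto\mathbb EU(a+\xi)$ is 4-Lipschitz.

(b) Let $Y=\theta+su+\xi$, with $s$ independent and uniform on $[0,1]$. Then
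$$\langle u,\ \mathbb EU(\theta+u+\xi)-\mathbb EU(\theta+\xi)\rangle=\sum_{i,j}\Lambda_{ij}u_i(u_i-u_j),$$
where $\Lambda_{ij}=\mathbb E\big[M_{ij}(Y)\,\varphi(Y_j-\theta_i-su_i-\zeta_i)\big]$.

The proof of (a) combines two standard tools. The solution of Stein's equation [2] turns the jumps of the score into the Gaussian divergence of a Lipschitz vector field. The Gaussian change-of-variables formula [16] then bounds the exponential moments of that divergence.

### Proof of Lemma 7

*(a)* We first treat $\zeta=0$.

**Step 1: removing the jumps.** Let
$$h(z,t)=\frac{\Phi(\min(z,t))\,\big(1-\Phi(\max(z,t))\big)}{\varphi(z)}.$$
This function is continuous. For $z\ne t$, it satisfies
$$zh-\partial_zh=\mathbf 1\{z>t\}-(1-\Phi(t)).$$
It also satisfies $|h|\le1$ and $|\partial_zh|\le1$ [2, Lemma 2.3].

We claim that $|\partial_th|\le1$ as well. For $z<t$, this modulus equals $\Phi(z)\varphi(t)/\varphi(z)$. If $z\ge0$, use $\varphi(t)\le\varphi(z)$. If $z<0$, use $\Phi(z)/\varphi(z)\le1/(2\varphi(0))$. The case $z>t$ follows from $h(z,t)=h(-z,-t)$.

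Put $\tilde t_{ik}(z)=t_{ik}(a+z)-a_i$, and define
$$V_i(z)=v_i\sum_kw_{ik}\,h(z_i,\tilde t_{ik}(z)),\qquad\bar T(z)=\sum_{i,k}v_iw_{ik}\big(1-\Phi(\tilde t_{ik}(z))\big).$$
Since $\tilde t_{ik}$ does not depend on $z_i$, we have almost everywhere
$$F(z):=\langle v,U(a+z)\rangle-\bar T(z)=\langle z,V(z)\rangle-\operatorname{div}V(z).$$

The field $V$ is Lipschitz, with $|\partial_iV_i|\le|v_i|$ and $|\partial_jV_i|\le|v_i|M_{ij}(a+z)$ for $j\ne i$. Hence its Jacobian $DV$ satisfies, almost everywhere,
$$\|DV\|_{\rm op}\le2\|v\|_\infty,\qquad\|DV\|_F^2\le2\|v\|^2.$$
We also have $\|V\|\le\|v\|$. Similarly, $|\partial_j\bar T|\le\sum_i|v_i|M_{ij}$, so $\bar T$ is $\|v\|$-Lipschitz.

**Step 2: changing variables.** Suppose $|\lambda|\,\|v\|_\infty\le1/4$. Then $\lambda V$ is $\frac12$-Lipschitz, so $z\mapsto z-\lambda V(z)$ is a bi-Lipschitz bijection of $\mathbb R^L$. Substituting it in the Gaussian integral gives
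$$1=\mathbb E\Big[e^{\lambda\langle Z,V(Z)\rangle-\lambda^2\|V(Z)\|^2/2}\,\det\big(I-\lambda DV(Z)\big)\Big].$$
For a real matrix $N$ with $\|N\|_{\rm op}\le1/2$, we have $|\operatorname{tr}N^n|\le2^{2-n}\|N\|_F^2$ for $n\ge2$. So
$$\log\det(I-N)=-\sum_{n\ge1}\frac{\operatorname{tr}N^n}n\ \ge\ -\operatorname{tr}N-\|N\|_F^2.$$
Together, these give $\mathbb Ee^{\lambda F(Z)}\le e^{5\lambda^2\|v\|^2/2}$.

For general $\lambda$, note that $F=\sum_iv_iF_i$, where $|F_i|\le1$ and $F_i$ does not depend on $v$. The coordinates with $|\lambda v_i|>1/4$ each contribute at most $|\lambda v_i|\le4\lambda^2v_i^2$ to $\lambda F$. Apply the preceding bound to the other coordinates. This gives
$$\mathbb Ee^{\lambda F(Z)}\le e^{4\lambda^2\|v\|^2}\qquad\text{for all }\lambda.$$
So $F(Z)$ is centred and $8\|v\|^2$-sub-Gaussian.

By Gaussian concentration, $\bar T(Z)$ is $\|v\|^2$-sub-Gaussian. By Hölder's inequality, the sum $\langle v,U(a+Z)\rangle$ is sub-Gaussian with parameter $(\sqrt8+1)^2\|v\|^2\le16\|v\|^2$.

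**Step 3: adding $\zeta$.** The gradient of $a\mapsto\mathbb E\langle v,U(a+Z)\rangle$ is the covariance of this score with $Z$. Its norm is at most the standard deviation of the score, and so at most $4\|v\|$. Averaging over $\zeta$ proves the Lipschitz claim.

Given $\zeta$, the score is $16\|v\|^2$-sub-Gaussian, and its conditional mean is $4\|v\|$-Lipschitz in $\zeta$. So the score is sub-Gaussian with parameter $16\|v\|^2+16(\kappa-1)\|v\|^2=16\kappa\|v\|^2$.

*(b)* Fix $s$. Integrating out $Z_i$ gives
$$\mathbb P\big(Y_i>t_{ik}(Y)\mid s\big)=\mathbb E\big[1-\Phi\big(t_{ik}(Y)-\theta_i-su_i-\zeta_i\big)\mid s\big].$$
The expression inside the expectation is Lipschitz in $s$, uniformly in $\xi$. Off ties, its derivative is $\varphi(Y_j-\theta_i-su_i-\zeta_i)(u_i-u_j)$, where $j$ is the class with $t_{ik}(Y)=Y_j$. Integrate over $s$, multiply by $u_iw_{ik}$, and sum over $i$ and $k$. ∎
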